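# Tight makespan bounds for pebble motion/multi-agent path finding on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for *pebble motion on trees* (PMT) are usually compared by their number of moves. In multi-agent path finding the labeled pebbles move simultaneously, one may follow another, and the cost is the number of time steps (*makespan*). We consider trees other than paths, with $n$ vertices, $h$ unoccupied vertices and corridor parameter $c$, the number of unoccupied vertices that makes every instance feasible. For $3\le c\le h\le n/2$, we prove that the worst-case optimal makespan is
$$\Theta\left(nc+\frac{n^2}{h(h-c+1)}\right).$$
The lower bound holds on a comb. In the same range, it also shows that the known $O(kc)$ bound on the number of times a vertex is crossed by the $k$ pebbles is optimal.

## 1. Introduction

Multi-agent path finding (MAPF) asks for collision-free motions that take labeled agents, or pebbles, to assigned targets in a graph. When the graph is a tree and one pebble moves at a time, this is the PMT problem. On trees, it is NP-hard to minimize either the number of moves or the makespan [4], so it is natural to look for worst-case guarantees.

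Let $k$ be the number of pebbles and $h=n-k$ the number of unoccupied vertices, or *holes*. The parameter $c$, defined in Section 2, is within two of the maximum length of a corridor. Kornhauser and coauthors [6] show that all instances are feasible exactly when $h\ge c$, and solve them with $O(n^3)$ moves. Ardizzoni and coauthors [2] obtain $O(knc+n^2)$ moves, and bound by $O(kc)$ the number of times each vertex is crossed. Nakamigawa and Sakuma [9] obtain $O(nk+k^2\log(1+\min\{k,c\}))$ moves. To our knowledge, this is also the best general bound on the makespan on trees.

Much more is known about makespan in other settings. If adjacent pebbles may swap, Alon and coauthors [1] show that $3n$ steps suffice on every tree. Gozon and Yu [5] give matching bounds on grids, under a stricter collision rule. There, the speed-up is linear in the number of holes until the diameter takes over. McManamon and Yu [8] use the same model as we do, on several classes of graphs with cycles.

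The crossing bound of [2] raises two questions. Can it be lowered? Since a vertex can be crossed at every step, can it be attained as a makespan? For $3\le c\le h\le n/2$, we show that it cannot be lowered, and that it is attained in the worst case exactly when $h(h-c+1)=\Omega(n/c)$.

**Statement of contribution.** We present two results.

1. In Section 3, for all $3\le c\le h\le n/2$, we construct an instance that needs $\Omega(nc+n^2/(h(h-c+1)))$ steps. Every solution of this instance crosses some vertex $\Omega(kc)$ times.
2. In Sections 4–8, we prove the matching upper bound for every tree other than a path, whenever $3\le c\le h$.

In the range $3\le c\le h\le n/2$, the worst case is therefore $\Theta(nc+n^2/c)$ at the feasibility threshold $h=c$, which is never below order $n^{3/2}$. For $h\ge 2c$ it is $\Theta(nc+n^2/h^2)$. For instance, if $c=\Theta(n^{1/3})$, doubling the minimum number of holes lowers it from $\Theta(n^{5/3})$ to $\Theta(n^{4/3})$.

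Several ingredients come from earlier work. Preparing an exchange and then undoing the preparation is standard [6, 7]. Inserting many exchanges into one plan resembles the transcription method of [9], and a moving line with side storage appears in [5]. Section 4 adapts the CATERPILLAR algorithm of [2]. Section 7 borrows from buffer trees [3] and uses heavy paths [11].

## 2. Problem Definition

Let $T=(V,E)$ be a tree with $n$ vertices, with $k$ labeled pebbles on distinct vertices. In one *step*, each pebble waits or moves to a neighbor. No two pebbles may end the step on the same vertex or use the same edge. A *plan* is a sequence of steps, and its *makespan* is their number.

**Definition 2.1 (MAPF on trees).** Given initial and target configurations, find a plan that transforms the former into the latter.

### 2.1 Notation

A *junction* is a vertex of degree at least three. A *corridor* is a path whose inner vertices have degree two and whose ends do not. Let $c_1$ be the maximum length of a corridor. Let $c_2$ be the maximum length of a corridor joining two junctions, or $0$ if there is none. Following [2], put
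$$c(T)=\max\{c_1+1,\ c_2+2\}$$
if $T$ is not a path, and $c(T)=c_1$ otherwise. All constants hidden in asymptotic notation are absolute.

### 2.2 Assumptions

We assume throughout that
$$T\text{ is not a path},\qquad c(T)\le c\le h,\qquad c\ge3. \tag{1}$$
Put $\sigma=h-c+1$. Note that $h\le c\sigma$, since $c\sigma-h=(c-1)(\sigma-1)$. Let $M(n,h,c)$ be the largest optimal makespan of an instance satisfying (1).

**Observation 2.2.** In a tree $U$ with $c(U)\le c$, every path of $c$ vertices that contains no leaf has a junction among its $c-2$ inner vertices.

Otherwise, the path would lie in a corridor of length at least $c-1$ between junctions, or in a longer corridor ending at a leaf. Both are excluded if $U$ is not a path. If $U$ is a path, it has fewer than $c$ non-leaves.

### 2.3 Basic plans

Suppose that the last vertex of a path is empty and the others are occupied. Advancing all its pebbles takes one step, which we call a *shift*. Every plan $f$ has a reverse $f^{-1}$ of the same makespan. Erasing pebbles from a plan leaves a plan, so surplus holes may be treated as fictitious pebbles.

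**Observation 2.3.** Interrupt $f$ by a plan that permutes pebbles and restores the set of holes. The interrupted plan, followed by $f^{-1}$, applies the same permutation of pebbles to the initial configuration. The same holds for several interruptions involving disjoint sets of pebbles.

This holds because steps do not depend on labels.

**Proposition 2.4 (Gather holes).** Using only moves inside a subtree $U$:

1. the occupied subset of $U$ can be changed into any subset of the same size in $3|U|$ steps;
2. if $U$ has at least $q$ holes, any connected set $Y\subseteq U$ of $q$ vertices can be emptied in $O(q)$ steps.

*Proof.* By [1], every permutation of a tree $U$ is a product of at most $3|U|$ rounds, each exchanging the ends of the edges of a matching. Skip the exchanges between two pebbles or two holes. This proves the first claim.

For the second, empty one vertex of $Y$ by a shift. Then repeatedly bring a nearest outside hole next to the connected empty set built so far. After $q$ shifts, we have a connected empty set $Z$ of size $q$ that meets $Y$. Apply the first claim to $Y\cup Z$. ∎

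## 3. Lower bound on combs

Let $3\le c\le h\le n/2$. Write $n-3=(q-1)(c-1)+\beta$ with $1\le\beta\le c-1$. Then $2\le q\le 2n/c$.

The *spine* is a path with vertices $0,1,\dots,1+(q-1)(c-2)+\beta$, from left to right. Attach a leaf, called a *tooth*, to each vertex $1+i(c-2)$ with $0\le i<q$. This tree has $n$ vertices and $c(T)=c$.

The coordinate $\xi$ of a spine vertex is its number. A tooth has the coordinate of its junction. Choose distinct vertices $z_1,\dots,z_k$ with nondecreasing coordinates, and send pebble $i$ from $z_i$ to $z_{k+1-i}$.

**Proposition 3.1.** In every solution, some junction is entered at least $(k-3)c/8$ times. Hence the makespan is at least $(k-3)c/8$.

*Proof.* At most $k/2$ pairs of pebbles share a coordinate initially, and at most $k/2$ finally. Each of the other pairs, at least $k(k-3)/2$ in number, reverses its order. It cannot do so by swapping along an edge, so at some time its two pebbles share a coordinate.

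At the first such time, one is on a tooth and the other has just entered its junction. Each entry accounts for at most one pair. Some junction is therefore entered at least $k(k-3)/(2q)\ge(k-3)c/8$ times. ∎

This applies in particular to plans with one move per step. Thus the crossing bound of [2, Proposition 5.3] is optimal up to a constant.

**Proposition 3.2.** If $h\le k/32$, every solution has makespan at least $k^2/(192\,h\sigma)$.

*Proof.* Say that a pebble *calls* at a junction when it stands there and the tooth is empty. A pebble calls immediately before entering a tooth and immediately after leaving it.

For a pebble on the spine, let $r$ be the number of holes with larger coordinate. Waiting does not change $\xi+r$. A move from $i$ to $i+1$ removes exactly one hole from the vertices of coordinate at least $i+1$. It therefore preserves $\xi+r$, unless it ends in a call, when the sum drops by one. By time reversal, a move to the left preserves the sum, unless it starts from a call, when the sum rises by one.

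Consequently, if the pebble stays on the spine during $[t_1,t_2]$ and makes no call strictly inside this interval, then
$$\xi(t_2)-\xi(t_1)\le r(t_1)+1. \tag{2}$$

A *hop* consists of two consecutive calls of one pebble, at junctions $u<u'$. The pebble stays on the spine between them. Since the empty tooth at $u$ is not counted in $r$, (2) gives
$$c-2\le u'-u\le r(t_1)+1\le h.$$
Suppose that $a$ hops start at the same time. They start beside $a$ distinct empty teeth, and at least $c-3$ further holes lie to the right of all of these. Hence $a\le h-c+3\le3\sigma$.

Each pebble $i\le k/4$ must increase its coordinate by at least $k/4$, since at most two vertices share a coordinate. By (2), it gains at most $h+1$ before its first call and at most $h+1$ after its last. The same bound applies if it never calls. As $2(h+1)\le k/8$, it makes at least $k/(8h)$ hops.

There are at least $k/8$ such pebbles, and at most $3\sigma$ hops start at each time. ∎

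If $h>k/32$, then $n^2/(h\sigma)=O(n)$. In all cases, we have proved
$$M(n,h,c)=\Omega\left(nc+\frac{n^2}{h\sigma}\right). \tag{3}$$

## 4. Motion planning and exchange of two pebbles

Let $U$ be a tree with $c(U)\le c$, diameter $D$ and exactly $c$ holes. The following procedure moves a pebble $p$ to a vertex $t$ different from its position.

*Procedure A*

1. Consider the components obtained by deleting the position of $p$. While one that does not contain $t$ has a hole, empty its vertex adjacent to $p$ by a shift, and move $p$ there.
2. Let $x_0,\dots,x_d=t$ be the path from $p$ to $t$. If $d\le c$, empty $x_1,\dots,x_d$, move $p$ to $t$ and stop.
3. Otherwise, let $x_i$ be the last junction with $2\le i\le c-1$, and let $y$ be a neighbor of $x_i$ off the path. Empty $\{x_1,\dots,x_{c-1},y\}$, move $p$ to $y$ and return to Step 2.

**Proposition 4.1.** Procedure A has makespan $O(D+c)$.

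*Proof.* Each iteration of Step 1 adds a hole to the component containing $t$. After at most $c$ iterations, that component has all the holes.

The junction in Step 3 exists by Observation 2.2. After that step, the holes are $x_0,\dots,x_{c-1}$, again all on the side of $t$. By the choice of $i$, the next junction selected has index at least $c$ on the same path. Two iterations therefore reduce $d$ by at least $c-1$. Each takes $O(c)$ steps by Proposition 2.4. ∎

**Proposition 4.2.** Under (1), two pebbles at distance $d$ can be exchanged, with all other pebbles restored, in $O(c+d)$ steps.

*Proof.* We may assume $h=c$. Gather the holes on a connected set containing the initial vertex $v$ of one of the two pebbles $p,p'$. Choose a ball $U$ about $v$, of radius greater than $c$ and of order $O(c+d)$, containing both pebbles and all holes.

Every non-leaf of $U$ keeps its degree, and $U$ contains a junction. Thus $U$ is not a path and $c(U)\le c$. By [2, Proposition 5.1], such a tree has a leaf $t$ with $c(U-t)\le c(U)$. Move $p$ to $t$. Then, inside $U-t$, move $p'$ to the neighbor $t'$ of $t$.

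If two components of $U-t'$ contain holes, empty their vertices $y,y'$ adjacent to $t'$.

Otherwise, one component contains all $c$ holes. Follow the corridor from $t'$ into it, up to its end $u$. This end is not a leaf, since the component has at least $c$ vertices. Moreover, $d(t',u)\le c-2$. Indeed, either $t'$ is a junction, or the corridor extends to $t$. Empty the path to $u$, excluding $t'$, and two further neighbors $y,y'$ of $u$.

In both cases, move $p'$ to $y$, $p$ to $y'$, $p'$ to $t$, and $p$ to $t'$. Observation 2.3 completes the proof. ∎

## 5. Permutations on small subtrees

Root $T$, and fix a breadth-first order. Let $R_h$ be its first $h$ vertices, which all have depth less than $h$. The other vertices are *slots*.

The *cost* $\|\pi\|_h$ of a permutation $\pi$ of the slots is the least makespan of a plan that starts with holes on $R_h$ and moves the pebble on each slot $v$ to $\pi(v)$. Cost is subadditive and invariant under inversion. Using fictitious pebbles, $\|\pi\|_h\le\|\pi\|_{h'}$ for $c\le h'\le h$.

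Let $F_h(s)$ be the maximum cost of a permutation supported in a subtree with at most $s$ slots. Every permutation is a product of two involutions on its support, so it suffices to bound the cost of involutions. Proposition 4.2 gives
$$F_h(s)=O(s(s+h)). \tag{4}$$

**Proposition 5.1.** If $6\le s\le s'$, then $F_h(s')=O((s'/s)^2F_h(s))$.

*Proof.* In the given subtree, contract the vertices of $R_h$, if any, to one vertex. By Sekanina's theorem [10], the vertices of a tree can be listed, starting anywhere, with consecutive vertices at distance at most three. Start at the contracted vertex, if there is one.

With $b=\lfloor s/6\rfloor$, any $2b$ consecutive slots lie in a subtree with at most $s$ slots. Repeatedly sort $2b$ consecutive slots and advance by $b$. One pass places the last $b$ pebbles, and $O(s'/b)$ passes place them all. ∎

**Proposition 5.2.** $F_h(h)=O(hc)$.

*Proof.* For $h<100c$, use (4). Otherwise, by Proposition 5.1, it suffices to consider a subtree $X$ with $m\le h/8$ slots.

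If $X$ meets $R_h$, put $Y=R_h$. If not, take the component of $T-X$ containing $R_h$, and search it breadth-first from its vertex adjacent to $X$. Let $Y$ be the first $h$ vertices reached, and gather the holes on $Y$ without touching $X$. In both cases, $X\cup Y$ is a subtree containing only $m$ pebbles.

Root $Y$ and take a lowest vertex $a$ with at least $m$ proper descendants. A minimal union $A$ of its child subtrees with $|A|\ge m$ has $|A|<2m$. Repeat in $Y-A$, rooted at $a$, to obtain $a'$ and $A'$.

The tree $Y'=Y-A-A'$ has more than $h/2$ vertices. Its non-leaves keep their degree from $T$, with at most four exceptions: $a$, $a'$, the start of the search, and one partly expanded vertex. Its corridors thus have length at most $5c$. A tree with $\ell$ leaves has at most $2\ell-3$ corridors. Hence $Y'$ has at least $h/(25c)\ge4$ leaves other than $a,a'$. Call them *parking leaves*.

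Use Proposition 2.4 to move the $m$ pebbles into $A$, so that together with $a$ they form a connected set. Select some pebbles and assign them distinct parking leaves. Every second step, shift from a farthest pebble of $A$ to $a$, releasing one pebble there.

A released pebble moves away from $a$ at every step. If selected, it goes to its parking leaf. Otherwise it goes to $a'$ and enters $A'$ by a shift toward a nearest hole of $A'$. Traveling pebbles have distinct distances from $a$, so they do not collide. This takes $O(h)$ steps.

Running this plan with one assignment, and its reverse with another assignment to the same leaves, permutes the selected pebbles arbitrarily. An involution on the $m$ pebbles needs $O(c)$ such runs. Finally, undo the preparation. ∎

## 6. Parallel exchanges along a path

Fix a downward path from the root to depth $L$, and identify its vertices with their depths. For each junction $u$ with $h<u<L$, fix a child $y_u$ off the path, called its *pocket*.

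For $u<x\le\min\{L,u+h-1\}$, the *pocket exchange* $[u,x]$ is the transposition of the slots $y_u$ and $x$. Its *offset* is $x-u-1\in[0,h-2]$. A *chain* is a family of pocket exchanges whose offsets do not decrease as $x$ increases.

**Proposition 6.1 (Sweep).** Consider pocket exchanges with distinct values of $u$ and distinct values of $x$. If their longest chain has length $\lambda$, their product has cost $O(h+\lambda)$.

*Proof.* By treating two classes separately, assume that all offsets have the same parity. Let $\lambda(x,j)$ be the longest chain among exchanges whose path vertex is at most $x$ and whose offset is at most $j$.

Define a plan $f$ as follows. For $h\le x\le L$ and $0\le j<h$, the pebble starting at $x$ makes its $(j+1)$th move toward the root at step
$$\tau(x,j)=j+1+2\lambda(x,j).$$
When a pebble leaves vertex $h$ upward, its remaining scheduled moves are dropped. It is absorbed by a shift toward a nearest hole in the component above $h$. That component starts with $h$ holes and receives at most $h$ pebbles.

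The function $\tau$ is strictly increasing in $j$ and nondecreasing in $x$. Thus no pebble catches the one above it, and $f$ is a plan of makespan at most $h+2\lambda$.

Consider an exchange $[u,x]$ of offset $j$. By parity,
$$\lambda(x-1,j+1)=\lambda(x-1,j)<\lambda(x,j),$$
so $\tau(x-1,j+1)<\tau(x,j)$. Just before step $\tau(x,j)$, pebble $x$ therefore stands on $u+1$, while $u$ and $u-1$ are empty. Interrupt $f$ for six steps. Move the pocket pebble to $u-1$, pebble $x$ into the pocket, and the pocket pebble to $u+1$.

Interruptions due at the same time use disjoint vertices, since each has two empty path vertices followed by an occupied one. They can run together. Apply Observation 2.3. ∎

### 6.1 Exchanging segments

Let $\delta$ be the largest power of two not exceeding $c/2$ if $h<8c$, and not exceeding $h/4$ otherwise. Then $\delta=\Theta(h)$.

A *segment* is an interval $[i\delta,(i+1)\delta)$. A *window* $[w,w+2\delta)$ consists of two consecutive segments. *Flipping* it means applying the transpositions $(x,x+\delta)$ for $w\le x<w+\delta$.

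**Proposition 6.2.** Consider disjoint windows inside $[3h,L-2h]$, all within a depth range of length $D$. Flipping all of them costs $O(hc+D/\sigma)$. Applying only $(w,w+\delta)$ in each costs $O(h+D/h)$.

*Proof.* We first write each transposition as a product of at most seven pocket exchanges, all within distance $O(h)$ of its window. Within one window, each pocket and each path vertex will be used by $O(c)$ transpositions, and each offset by $O(h/\sigma)$.

*Case A: $h\ge8c$.* By Observation 2.2, the $\lceil h/2\rceil$ vertices just above $w$ contain at least $\lfloor h/(2c)\rfloor\ge\lceil\delta/c\rceil$ junctions. Assign the values $x=w,w+1,\dots,w+\delta-1$, in groups of at most $c$, to successively higher junctions $u(x)$. With $u=u(x)$, use
$$(x,x+\delta)=[u,x]\,[u,x+\delta]\,[u,x].$$
All offsets are at most $h-2$. Since $x-u(x)$ is strictly increasing, each offset is used by at most two transpositions.

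*Case B: $h<8c$.* Let $u$ be the last junction above $w$, and $u'$ the next junction. Then $u'-u\le c-2$. Assign a vertex of the window to $u$ if it is at most $u'$, and to $u'$ otherwise. The resulting offsets are at most $c-2$.

If $x$ and $x+\delta$ have the same junction, use the preceding identity. Otherwise, put $z=u'+1+(x\bmod\sigma)$. The product $[u,z][u',z][u,z]$ exchanges the two pockets, and its offsets are at most $(c-2)+(\sigma-1)=h-2$. Conjugating it by $[u,x][u',x+\delta]$ gives $(x,x+\delta)$. The window has at most $c$ transpositions, and each offset occurs in $O(1+\delta/\sigma)$ of them.

Now group the windows, $G=\lceil c\sigma/h\rceil$ consecutive ones at a time. Two transpositions *conflict* if they use a common pocket or path vertex, or if they belong to one group and use a common offset. Each has $O(c+Gh/\sigma)=O(c)$ conflicts, because $h\le c\sigma$. Color them greedily with $O(c)$ colors.

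Perform each color class by seven sweeps, one for each position in the products. In a sweep, each group uses an offset at most once. The groups split into $O(1)$ families, within each of which they use disjoint depth intervals. Inside one family, consecutive members of a chain either change group or strictly increase the offset.

There are $O(1+D/(c\sigma))$ groups, so every chain has length $O(h+D/(c\sigma))$. Proposition 6.1 gives total cost $O(hc+D/\sigma)$.

For the second claim, ignore conflicts between offsets. Then $O(1)$ colors suffice, and each sweep contains only $O(1+D/h)$ exchanges. ∎

We use this result in two modes, with a power of two $\Lambda$ and a width $\mu$:

- *thin mode:* $h=c\le\Lambda<2c$ and $\mu=1$;
- *thick mode:* $\mu=\Lambda\ge\max\{h,6\}$.

**Proposition 6.3.** In either mode, consider pairs of intervals $[i\Lambda,i\Lambda+\mu)$ and $[i'\Lambda,i'\Lambda+\mu)$, with $0<i'-i\le29$. Suppose that their spans $[i\Lambda,(i'+1)\Lambda)$ are disjoint and lie in a subinterval of $[3h,L-2h]$ of length $D$. Exchanging all the pairs costs
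$$O\left(\mu\left(c+\frac{D}{h\sigma}\right)\right).$$

*Proof.* Each span consists of $O(\Lambda/h)$ segments. Odd-even transposition sort permutes these in $O(\Lambda/h)$ phases of flips, simultaneously in all spans. Apply Proposition 6.2 to each phase. In thin mode, there are $O(1)$ phases, and we move only the first vertex of each segment. ∎

## 7. Bundle exchange problem

Fix one of the two modes, and a subtree $X$ with at most $s$ vertices. A *terminal* is a tuple of distinct slots lying in a subtree of $X$ with at most $\mu$ vertices. One vertex of that subtree is its *anchor*.

**Definition 7.1 (Bundle exchange problem).** Given disjoint terminals $Z_1,\dots,Z_{2N}$ with $|Z_{2j-1}|=|Z_{2j}|$, exchange $Z_{2j-1}$ with $Z_{2j}$, entry by entry, for every $j$.

Put $K=c$ in thin mode, and $K=\Lambda c+F_h(\Lambda)$ in thick mode.

**Observation 7.2.** Two disjoint tuples of equally many slots, contained in subtrees of at most $\mu$ vertices at distance $d$, can be exchanged at cost $O((1+d/\Lambda)K)$.

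In thin mode, this is Proposition 4.2. In thick mode, list the other slots on the connecting path and cut them into groups of $\Lambda$, ignoring the remainder. Use these groups as intermediate tuples. The required exchange is a product of $O(1+d/\Lambda)$ exchanges, each inside a subtree with $O(\Lambda)$ slots. Proposition 5.1 applies.

### 7.1 Construction of registers

At each vertex of $X$ with children in $X$, call *heavy* one edge to a child with the most descendants in $X$. The other edges cut the path from the top of $X$ to a vertex $z$ into at most $1+\log_2s$ *pieces*.

In thick mode, let $\phi_\Lambda(z)$ be the total size of those pieces that have fewer than $7\Lambda$ vertices. In thin mode, put $\phi_\Lambda=0$. A piece of size $\ell$ contributes only when $\Lambda>\ell/7$. Summing the thick-mode values over powers of two gives
$$\sum_\Lambda\frac{\phi_\Lambda(z)}{\Lambda}\le14(1+\log_2s). \tag{5}$$

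A *register* is a downward path of $\mu$ vertices in $X$, with all edges heavy, starting at depth $i\Lambda$ for some $i\ge3$. Registers are pairwise disjoint. Divide them into three classes by $i\bmod3$. Each required transposition avoids at least one class. By solving three subproblems, we may retain just one class and assume that its registers avoid all terminals.

The *route* of $Z_i$ lists the registers contained in the path from the top of $X$ to its anchor $z_i$, followed by $Z_i$ itself. All routes through a register agree up to that register. The odd-numbered registers of a route, and its terminal, are *stops*. Its other registers are *relays*.

The maximal register-free stretches of this path are its *gaps*. A gap is *long* if it has more than $28\Lambda$ vertices. In thick mode, any $7\Lambda$ consecutive vertices of a piece contain a register. Thus all but at most $14\Lambda$ vertices of a gap belong to pieces counted by $\phi_\Lambda$. In thin mode there are no long gaps. In both modes,
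$$\text{the long gaps of route }i\text{ have total size at most }2\phi_\Lambda(z_i). \tag{6}$$

### 7.2 Routing the bundles

We give the name *bundle $i$* to certain contents of a stop, and move them down route $i$. A bundle occupies the first $|Z_i|$ entries of its stop. A stop holding a bundle is *busy*. When a register is exchanged with a terminal, only as many entries as the terminal has are used.

*Push of a busy register $W_0$*

1. Let $W_{j+1}$ be the next stop on the route of the bundle in $W_j$. Continue until reaching a stop $W_m$ that is not busy. This happens at the latest at a terminal, which can hold only its own bundle.
2. Exchange each $W_j$, $j<m$, with the next member of its bundle's route.
3. Exchange each relay just used with the corresponding $W_{j+1}$.

A push frees $W_0$, advances these $m$ bundles by one stop, and moves no other bundle. All registers involved lie on one downward path.

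*Procedure B*

1. For $i=1,\dots,2N$, push the first stop of route $i$ if it is busy. Then name its contents bundle $i$.
2. Visit the registers in order of increasing depth, pushing each busy one.

In Step 2, a visited register never becomes busy again, since all registers above it are free. At the end, bundle $i$ is therefore in $Z_i$. There are at most $2N+s/\mu$ pushes.

**Proposition 7.3.** The bundle exchange problem can be solved at cost
$$O\left(\left(N+\frac{s}{\mu}\right)\left(K+\frac{\mu s}{h\sigma}\right)+\frac K\Lambda\sum_{i=1}^{2N}\phi_\Lambda(z_i)\right).$$

*Proof.* Let $\Gamma$ be the sequence of exchanges made by Procedure B. Execute $\Gamma^{-1}$ and then $\Gamma$. All pebbles return to their places, so in the forward run bundle $i$ consists of the original occupants of $Z_i$.

Modify that run by exchanging the contents of bundles $2j-1$ and $2j$ just after the latter is named. All other exchanges are left as they were. The net effect is the required permutation.

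Consider Step 2 or Step 3 of a push. Take its exchanges between registers across gaps that are not long, and omit the deepest one. Their spans are disjoint. Since registers on a path start at least $3\Lambda$ apart, the margins of Proposition 6.3 hold. These exchanges together cost $O(K+\mu s/(h\sigma))$.

Perform the remaining exchanges individually by Observation 7.2. At most two of them do not cross a long gap, and these cost $O(K)$. Charge each other exchange to the bundle crossing the long gap. A bundle crosses each gap at most once, so by (6) bundle $i$ is charged $O(K\phi_\Lambda(z_i)/\Lambda)$.

Finally, at an inserted exchange, each of the two bundles is at its first or second stop. By (6), their distance is $O(\Lambda+\phi_\Lambda(z_{2j-1})+\phi_\Lambda(z_{2j}))$. Observation 7.2 accounts for these exchanges as well. ∎

In thin mode, every involution is a bundle exchange problem whose terminals are single slots. Therefore,
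$$F_c(s)=O(sc+s^2/c)\qquad(s\ge c). \tag{7}$$
This already gives the required bound at $h=c$.

## 8. Multi-agent path finding on trees

We now enlarge the subtrees that can be permuted in $O(c)$ steps per slot. Put
$$m_0=\max\{h,c^2\},\qquad s^*=ch\sigma,\qquad \Phi(m)=1+\sup_{h\le s\le m}\frac{F_h(s)}{sc}.$$
Then $m_0\le s^*\le m_0^3$.

We have $\Phi(m_0)=O(1)$. If $m_0=h$, this is Proposition 5.2. Otherwise, (7) gives $F_h(s)\le F_c(s+h)=O(sc)$ for $h\le s\le c^2$.

**Proposition 8.1.** If $m_0\le m\le s\le\min\{m^{5/4},s^*\}$, then $F_h(s)=O(\Phi(m)\,sc)$.

*Proof.* By (4), assume $m\ge2^{16}$. Let $\mathcal L$ be the set of powers of two in $[m^{5/8},m^{3/4}]$. It has $\Omega(\log s)$ elements, all at least $4c$. We first group the transpositions into terminals, and then choose a scale in $\mathcal L$ for which long gaps are cheap.

Take an involution supported in a subtree $X$ with at most $s$ slots, hence at most $2s$ vertices. A depth-first tour of $X$ has fewer than $4s$ positions. Identify each slot with its first position, and cut the tour into $g=O(s/m)$ intervals of at most $m$ positions.

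Any permutation preserving the slots of each interval costs at most $gF_h(m)=O(\Phi(m)sc)$. This handles the transpositions internal to an interval. It also lets us conjugate the remaining ones into the following form. For each pair of intervals, the transpositions joining them match two runs of consecutive slots, in tour order.

For each such pair, move two markers along the two runs. At each instant, advance one marker by one tour position, so that the markers visit every matched pair of slots. Assign each transposition to one instant at which this happens. Add idle instants to make the number of instants for this pair of intervals a multiple of $\max\mathcal L$.

Different runs occupy disjoint parts of the tour. The total number of instants is therefore
$$O(s+g^2m^{3/4})=O(s+s^2m^{-5/4})=O(s).$$
Write $z_t,z_t'$ for the marker positions at instant $t$. By (5) and $|\mathcal L|=\Omega(\log s)$, some $\Lambda\in\mathcal L$ satisfies
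$$\sum_t\frac{\phi_\Lambda(z_t)+\phi_\Lambda(z_t')}{\Lambda}=O(s). \tag{8}$$

Cut the instants into blocks of $\Lambda$. During a block, each marker visits a subtree with at most $\Lambda$ vertices. The transpositions of the block thus form a pair of thick-mode terminals, and $N=O(s/\Lambda)$. Choose their anchors at the instant of the block that minimizes $\phi_\Lambda(z_t)+\phi_\Lambda(z_t')$. By (8), the sum of $\phi_\Lambda$ over all anchors is $O(s)$.

Apply Proposition 7.3 with $h'=\min\{h,\Lambda\}$ holes, and put $\sigma'=h'-c+1$. There are two cases.

- If $\Lambda\ge h$, then $K=O(\Phi(m)\Lambda c)$ and $s/(h'\sigma')\le c$.
- If $\Lambda<h$, then $K=O(\Lambda c)$ by Proposition 5.2. Also $\sigma'\ge\Lambda/2$, so $s/(h'\sigma')\le2s/\Lambda^2\le2$.

In both cases the cost is $O(\Phi(m)sc)$. ∎

**Theorem 8.2.** Every instance satisfying (1) has a solution of makespan
$$O\left(nc+\frac{n^2}{h(h-c+1)}\right).$$
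For $3\le c\le h\le n/2$,
$$M(n,h,c)=\Theta\left(nc+\frac{n^2}{h(h-c+1)}\right).$$

*Proof.* Since $(5/4)^5>3$, at most five applications of Proposition 8.1 give $\Phi(s^*)=O(1)$. If $n\le s^*$, it follows that $F_h(n)=O(nc)$. Otherwise, Proposition 5.1 gives
$$F_h(n)=O\left((n/s^*)^2s^*c\right)=O\left(\frac{n^2}{h\sigma}\right).$$

Gather the holes on $R_h$, both from the initial configuration and from the target configuration. Each takes $O(h)$ steps. The two resulting configurations differ by a permutation of the slots. Perform the first gathering, this permutation, and the reverse of the second gathering.

The lower bound is (3). ∎

## 9. Conclusion

For $3\le c\le h\le n/2$, we determined the worst-case makespan of labeled MAPF on trees up to a constant factor. Its two terms reflect two limits. A junction can let only one pair of pebbles pass per step. Also, on the comb only $O(h-c+1)$ hops can start at a time, and each has length at most $h$. The first limit shows that the crossing bound of [2] is optimal in this range.

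The constants in the upper bound are large, and we have not implemented the procedures. We do not claim tightness when $h>n/2$, or when a pebble may not follow another. These cases, and trees with the trans-shipment vertices of [2], are left for future work.

## References

1. N. Alon, F. R. K. Chung, R. L. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.* 7, 1994.
2. S. Ardizzoni, I. Saccani, L. Consolini, M. Locatelli, B. Nebel. An algorithm with improved complexity for pebble motion/multi-agent path finding on trees. *JAIR* 79, 2024. Statement numbers refer to arXiv:2307.12770.
3. L. Arge. The buffer tree: a technique for designing batched external data structures. *Algorithmica* 37, 2003.
4. T. Geft. Hardness of multi-agent path finding on trees: a unified approach. *ESA*, 2026. arXiv:2606.06686.
5. M. Gozon, J. Yu. On computing makespan-optimal solutions for generalized sliding-tile puzzles. *AAAI*, 2024. arXiv:2312.10887.
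6. D. Kornhauser, G. Miller, P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. *FOCS*, 1984.
7. R. Luna, K. E. Bekris. Push and Swap: fast cooperative path-finding with completeness guarantees. *IJCAI*, 2011.
8. L. McManamon, J. Yu. Makespan bounds for synchronous pebble motion on graphs. arXiv:2611.05839.
9. T. Nakamigawa, T. Sakuma. A structural characterization of cubic complexity in pebble motion. arXiv:2503.20550.
10. M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno* 412, 1960.
11. D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.
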